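# Geometric Ergodicity in Hidden Markov Models for Discontinuous Test Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a misspecified hidden Markov model with finitely many states, Le Gland and Mevel proved that the extended Markov chain (state, observation, prediction filter, gradient) is geometrically ergodic for test functions which are locally Lipschitz in the last two components. We treat discontinuous test functions, under a weaker integrability assumption and with no regularity of the observation densities. (i) In every model, convergence is geometric and uniform over semialgebraic sets of bounded complexity, once the chain has entered an invariant algebraic set. (ii) If the assumed transition matrix is invertible and the likelihood ratios are pairwise nonproportional, we give a necessary and sufficient condition for geometric ergodicity in total variation. For the filter alone, the condition is that the law of some finite sample of likelihood ratios is not carried by a set of Hausdorff dimension zero.

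**Key words.** HMM, Misspecified model, Prediction filter, Geometric ergodicity, Total variation, Product of random matrices.

## 1. Introduction

We study the convergence to equilibrium of the prediction filter and its gradient in the following hidden Markov model (HMM).

- The state $\{X_n\}$ is a Markov chain on $S=\{1,\dots,N\}$, $N\ge2$, with transition matrix $Q_\bullet$.
- Given the states, the observations $Y_n\in\mathbb R^d$ are independent, and $Y_n$ has density $b_\bullet^{X_n}$ with respect to a $\sigma$-finite measure $\lambda$.

The filter is computed from an *assumed* transition matrix $Q=(q^{i,j})$ and assumed densities $b=(b^i)$. All densities are positive and measurable. With $B(y)=\operatorname{diag}(b^i(y))$, and $*$ denoting transposition, the filter evolves in the simplex $\mathscr P$ according to
$$p_{n+1}=f[Y_n,p_n],\qquad f[y,p]=\frac{Q^*B(y)p}{b^*(y)p}.\tag{1}$$

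Let $Q$ and $b$ depend differentiably on $m\ge0$ real parameters, and let $u=(\partial_1f,\dots,\partial_mf)$. At a fixed value of the parameters, the gradient of the filter satisfies
$$w_{n+1}=D_pf[Y_n,p_n]\,w_n+u[Y_n,p_n].\tag{2}$$
It takes values in $\Sigma^m$, where $\Sigma=\{x\in\mathbb R^N:e^*x=0\}$ and $e=(1,\dots,1)^*$. The case $m=0$ is that of the filter alone.

Put $\xi_n=(p_n,w_n)\in\Xi=\mathscr P\times\Sigma^m$, and let $\Pi$ be the kernel of the extended chain $Z_n=(X_n,Y_n,\xi_n)$ on $E=S\times\mathbb R^d\times\Xi$. Write $\|\cdot\|$ for the $L_1$-norm and $\delta(y)=\max_ib^i(y)/\min_ib^i(y)$. Two assumptions are always in force.

**Assumption A.** The matrices $Q_\bullet$ and $Q$ are primitive.

**Assumption B.** For some $0<s\le1$,
$$\max_{i\in S}\int\Big[\delta(y)+\sup_{p\in\mathscr P}\|u[y,p]\|\Big]^sb^i_\bullet(y)\,\lambda(dy)<\infty .$$

Le Gland and Mevel [LM, Theorems 3.5 and 5.4] proved that $\Pi^n\varphi$ converges geometrically when $\varphi$ satisfies a Lipschitz condition in $\xi$. For the gradient they require a second moment of $\delta$, and first moments of the supremum and the Lipschitz constant of $u$. Their theorem gives no rate for the probability of an error in predicting the state, or for the distribution function of the score. Nor does it decide whether the chain is geometrically ergodic in the usual sense of total variation. Our results are as follows.

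**Exponential forgetting.** Let $\mathscr V$ be the smallest algebraic subset of $\Xi$ that carries the invariant law. Theorem 2.4 shows that on $\mathscr V$ the *sign* of any polynomial in $\xi_n$ forgets the initial condition exponentially fast.

**Geometric ergodicity on semialgebraic sets.** Theorem 3.3 deduces a geometric rate which is uniform over semialgebraic sets of bounded complexity. It needs only Assumptions A and B, so it covers finite observation alphabets.

**Geometric ergodicity in total variation.** Our main result is Theorem 4.4. Under an explicit genericity assumption, geometric ergodicity in total variation holds if and only if the likelihood ratios have positive dimension (Definition 4.1) and no direction in parameter space is inert (Definition 4.2). The law of the likelihood ratios may be singular, with arbitrarily small dimension. If the condition fails, the law of the chain, suitably started, stays singular to the invariant law forever.

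The theorems of [LM] were extended to general state spaces by Douc and Matias [DM] and Tadić and Doucet [TD1], and to higher derivatives in [TD2]. These works assume strong mixing and keep a Lipschitz condition on the test function. Chigansky and van Handel [CH] characterized unique ergodicity of the correctly specified filter. Stability theorems such as [DFMP] and [vH] do use total variation, but for the distance between two filters, rather than between their laws.

The results on total variation that we know of for related chains require absolutely continuous noise which enters smoothly. See Mokkadem [M] and Boussama, Fuchs and Stelzer [BFS] for polynomial recursions, and Benoist, Lill and Vogel [BLV] for randomized quantum trajectories.

Several ideas are borrowed. The use of an algebraic state space comes from [M], and our backward arguments are related to Guivarc'h's regularity theorem for stationary measures [G]. Diagonal matrices with distinct differences are a device of Jurdjevic and Kupka [JK]. Regularization by convolution in Lie groups is known from [BG], [LS] and [BIS]. We follow the flattening method of Bourgain and Gamburd [BG], and its deep input is the product theorem of He and de Saxcé [HS].

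Unlike [LM], we do not obtain explicit rates, and we treat the gradient itself rather than an arbitrary forcing term in (2). Constants $C<\infty$ and $0<\rho<1$ may change from line to line.

## 2. Exponential Forgetting for Polynomial Inequalities

Let $\mathbb A$ be the commutative algebra of elements $x=x_0+\sum_{a=1}^m\iota_ax_a$, with real coefficients and $\iota_a\iota_{a'}=0$. For scalars, vectors and matrices over $\mathbb A$, write $\operatorname{Re}x=x_0$ and $\partial_\theta x=\sum_a\theta_ax_a$ for $\theta\in\mathbb R^m$. A scalar is invertible when its real part is nonzero. Polynomials and dimensions are understood over $\mathbb R$.

Identify $\xi$ with $p+\sum_a\iota_aw^a$, and set
$$M(y)=\Big(Q+\sum_a\iota_a\partial_aQ\Big)^*\Big(B(y)+\sum_a\iota_a\partial_aB(y)\Big).$$
Then (1) and (2) become $\xi_{n+1}=M(Y_n)\cdot\xi_n$, where $M\cdot\xi=M\xi/e^*M\xi$. For a *word* $v=(y_1,\dots,y_n)$, put $M_v=M(y_n)\cdots M(y_1)$.

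Let $\nu=(\min_ib^i_\bullet)\lambda$. Given the states, the law of any $n$ observations is equivalent to the product measure $\nu^n$ and is bounded below by it. Let $\mathbf P$ be the stationary law of $\{(X_n,Y_n),n\in\mathbb Z\}$, and $\mathbf P_i=\mathbf P[\,\cdot\mid X_0=i]$, so that $\mathbf P_i\le C\mathbf P$. Let $\mathbf P_z$ be the law of the extended chain started at $z$, and $\bar\Pi$ the kernel of the Markov chain $(X_n,\xi_n)$. Finally, put $W(\xi)=1+\|w\|^s$.

**Proposition 2.1.** *Almost surely, $M(Y_{-1})\cdots M(Y_{-n})\cdot\xi$ converges, uniformly on bounded subsets of $\Xi$, to a limit $\bar\xi=(\bar p,\bar w)$ which does not depend on $\xi$. The law $\mu$ of $(X_0,Y_0,\bar\xi)$ is the unique invariant law of $\Pi$. For some constant $K$,*
$$\bar\Pi^nW\le C\rho^nW+K,\qquad \mathbf EW(\bar\xi)\le K.\tag{3}$$

**Proof.** Let $f_n:\mathscr P\to\mathscr P$ be the filter map for $Y_{-n},\dots,Y_{-1}$, and $\Lambda_n$ its Lipschitz constant. Let $r$ be the index of primitivity of $Q$. By [LM, Theorem 2.1 and (5)], for $n\ge r$,
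$$\operatorname{diam}f_n(\mathscr P)\le2\prod_j\tau_j,\qquad\Lambda_n\le C\,\delta(Y_{-n})\cdots\delta(Y_{-n+r-1})\prod_j\tau_j .$$
Here $\tau_j\in[0,1]$ depends on the $j$th of $\lfloor n/r\rfloor$ consecutive blocks of $r$ observations, and its mean given the states is bounded away from $1$. A single step has Lipschitz constant at most $2\delta(y)$. Dropping $\tau_1$ and using Jensen's inequality, we get $\mathbf E[\Lambda_n^s\mid X]\le C\rho^n$ for all $n$.

The sets $f_n(\mathscr P)$ are nested and shrink to a point. Hence the filter $p_{-l}$ at any fixed time converges uniformly as the starting time $-n$ recedes. The gradient at time $0$ is
$$Df_n(p)\,w+\sum_{l=1}^nDf_{l-1}(p_{-l+1})\,u[Y_{-l},p_{-l}].$$
The first term has norm at most $\Lambda_n\|w\|$. Each summand converges, and the dominating series $\sum_l\Lambda_{l-1}\sup_p\|u[Y_{-l},p]\|$ has a finite moment of order $s$. This gives the convergence and (3).

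The law $\mu$ is invariant by construction. Since $\bar\xi$ is approximated by functions of finitely many observations and $\{X_n\}$ is mixing, $\Pi^n(z,\cdot)\to\mu$ weakly for every $z$. Uniqueness follows. ∎

**Definition 2.2.** Let $\mathscr V$ be the set of common zeros in $\Xi$ of the polynomials that vanish almost surely at $\bar\xi$. Let $T=\inf\{n\ge1:\xi_n\in\mathscr V\}$.

Let $\mathscr H_k$ be the finite-dimensional space of polynomials $h$ on $\mathbb A^N$ such that $h(ax)=(\operatorname{Re}a)^{2k}h(x)$ for all $a\in\mathbb A$. It is stable under $h\mapsto h\circ M$, and $h(M_v\cdot\xi)$ has the sign of $(h\circ M_v)(\xi)$. Any polynomial $h_0$ of degree at most $k$ agrees on $\Xi$ with an element of $\mathscr H_k$, namely $(\operatorname{Re}e^*x)^{2k}h_0(x/e^*x)$. Let $\mathscr I_k$ consist of the elements of $\mathscr H_k$ that vanish on $\mathscr V$.

**Lemma 2.3.** *We have $\bar\xi\in\mathscr V$ almost surely, and $M(y)\cdot\mathscr V\subset\mathscr V$ for almost every $y$. Moreover, $\mathbf P_z[n<T<\infty]\le C\rho^n$ for all $z$.*

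**Proof.** By Hilbert's basis theorem, $\mathscr V$ is the zero set of $\mathscr I_k$ for some $k$, so $\bar\xi\in\mathscr V$ almost surely. If $h\in\mathscr I_k$, stationarity gives $h(M(y)\bar\xi)=0$ almost surely for almost every $y$. Thus $\mathscr I_k\circ M(y)\subset\mathscr I_k$ for almost every $y$, which proves invariance.

Now $\xi_{n+1}\in\mathscr V$ exactly when the space $\mathscr I_k\circ M_{(Y_1,\dots,Y_n)}$ vanishes at $\xi_1$. These spaces decrease with $n$. Let $d_0$ be the least dimension that $\mathscr I_k\circ M_v$ takes on a set of words of positive measure. Once such a word has occurred among the observations, the spaces almost surely have dimension $d_0$ and no longer change. A first entrance into $\mathscr V$ is then impossible. The waiting time for such a word has a geometric tail. ∎

**Theorem 2.4.** *For every $k$ there are $C$ and $\rho$ with the following property. If $\xi_n,\xi_n'$ are driven by the same observations from $\xi,\xi'\in\mathscr V$, then for every polynomial $h$ of degree at most $k$,*
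$$\mathbf P_i[\operatorname{sign}h(\xi_n)\ne\operatorname{sign}h(\xi'_n)]\le C[W(\xi)+W(\xi')]\rho^n,$$
*where the sign takes values in $\{-1,0,1\}$.*

**Proof.** We may take $h\in\mathscr H_k$ and work under $\mathbf P$.

The laws of $\bar\xi$ under the $\mathbf P_i$ are mutually equivalent. Indeed, if $Q_\bullet^l>0$, each is equivalent to the image of $\nu^l\otimes\operatorname{law}(\bar\xi)$ under $(v,\zeta)\mapsto M_v\cdot\zeta$. Let $\mathscr S$ be the unit sphere of a complement of $\mathscr I_k$ in $\mathscr H_k$. By Fatou's lemma and compactness, there is $c>0$ such that
$$\mathbf P_i[|h'(\bar\xi)|>2c]>2c\qquad(h'\in\mathscr S,\ i\in S).\tag{4}$$

Choose $a\ge4K$ with $1+K/a<(4/3)^{c/4}$. By Proposition 2.1, we can then choose $L$ such that $\bar\Pi^LW\le W/4+K$ and, with $\mathbf P_i$-probability at least $1-c$ for each $i$,
$$\sup_{h'\in\mathscr S}\ \sup_{W(\zeta)\le a}|h'(M(Y_{-1})\cdots M(Y_{-L})\cdot\zeta)-h'(\bar\xi)|\le c.\tag{5}$$

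Let $J=\lfloor n/L\rfloor$ and $h_j=h\circ M(Y_{n-1})\cdots M(Y_{jL})$. Call $j\in\{0,\dots,J-1\}$ *decisive* if $h_j$ has constant sign on $\mathscr V\cap\{W\le a\}$. Condition on the states and observations from time $(j+1)L$ on, which determine $h_{j+1}$. If $h_{j+1}\in\mathscr I_k$, then $j$ is decisive. Otherwise $h_{j+1}$ agrees on $\mathscr V$ with a positive multiple of an element of $\mathscr S$, and (4) and (5) make $j$ decisive with probability at least $c$. Hence more than $cJ/2$ indices are decisive, except with probability at most $\exp(-cJ/8)$.

The function $U=1+W/a$ satisfies $\bar\Pi^LU\le(1+K/a)U$ everywhere, and $\bar\Pi^LU\le\frac34U$ on $\{W>a\}$. So the number $H$ of indices $j<J$ with $W(\xi_{jL})>a$ satisfies
$$\mathbf E(4/3)^H\le(1+K/a)^JU(\xi).$$
Therefore $\mathbf P[H\ge cJ/4]\le CW(\xi)\rho^n$, and likewise for $\xi'$. Outside these three exceptional events, both $\xi_{jL}$ and $\xi'_{jL}$ lie in $\mathscr V\cap\{W\le a\}$ for some decisive $j$. The signs at time $n$ then agree. ∎

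## 3. Geometric Ergodicity on Semialgebraic Sets

**Definition 3.1.** A measurable set $A\subset E$ has *complexity at most $k$* if each section $\{\xi:(i,y,\xi)\in A\}$ is a Boolean combination of at most $k$ sets $\{h>0\}$, with $h$ a polynomial of degree at most $k$. The polynomials may depend on $(i,y)$.

**Example 3.2.** The prediction error event $\{p^i<\max_jp^j\}$ has finite complexity. The level sets $\{\log b^*(y)p\le t\}$ and $\{b^*(y)w^a/b^*(y)p\le t\}$ have complexity bounded uniformly in $t$.

For $z=(i,y,\xi)$, write $W_1(z)=W(M(y)\cdot\xi)$.

**Theorem 3.3.** *For every $k$ there are $C$ and $\rho$ such that, for all $z\in E$, all $n\ge1$, and all sets $A$ of complexity at most $k$,*
$$\big|\mathbf P_z[Z_n\in A,\ T\le n]-\mathbf P_z[T<\infty]\,\mu(A)\big|\le CW_1(z)\rho^n .$$
*Consequently, $\Pi^n(z,A)\to\mu(A)$ for all sets of finite complexity if and only if $\mathbf P_z[T<\infty]=1$, and the convergence is then geometric.*

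**Proof.** First start the chain $(X_n,\xi_n)$ at $(i,\xi)$ with $\xi\in\mathscr V$. Run a stationary copy independently until the two hidden states meet, and use the same states and observations from then on. The states meet by time $\lfloor n/2\rfloor$ except with probability at most $C\rho^n$.

Apply Theorem 2.4 from time $\lfloor n/2\rfloor$ to the polynomials defining a section of $A$, and use (3). Given $X_n$, the observation $Y_n$ is independent of the past, so we can integrate over the sections. This gives
$$|\mathbf P_i[Z_n\in A]-\mu(A)|\le CW(\xi)\rho^n.$$

For general $z$, apply this bound at time $l=\lceil n/2\rceil$ on the event $\{T\le l\}$. Use (3) again, and bound $\mathbf P_z[l<T<\infty]$ by Lemma 2.3. For necessity in the last statement, take $A=\{\xi\in\mathscr V\}$. ∎

Proposition 4.7 below gives explicit conditions under which $\mathscr V=\Xi$. In that case $T=1$ for every initial condition.

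## 4. Geometric Ergodicity in Total Variation

**Assumption C.** The matrix $Q$ is invertible, and no two of the $N(N-1)$ functions $b^i/b^j$, $i\ne j$, are proportional $\lambda$-almost everywhere.

For $N=2$, this excludes only the trivial cases where $Q$ has equal rows or $b^1=b^2$. Put $\beta(y)=(\log[b^i(y)/b^1(y)])_{2\le i\le N}$.

**Definition 4.1.** The likelihood ratios have *positive dimension* if, for some $n$, the law of $(\beta(Y_1),\dots,\beta(Y_n))$ is not carried by a Borel set of Hausdorff dimension zero.

**Definition 4.2.** A nonzero $\theta\in\mathbb R^m$ is *inert* if there are $\gamma\in\mathbb R^N$ and a function $c$ such that, for all $i,j$ and almost every $y$,
$$\sum_a\theta_a\,\partial_a[q^{i,j}b^i(y)]=[c(y)+\gamma^j-\gamma^i]\,q^{i,j}b^i(y).\tag{6}$$

Neither condition involves the true coefficients $Q_\bullet$ and $b_\bullet$.

**Example 4.3.** For positive dimension, it suffices that the law of one ratio $b^i(Y_0)/b^j(Y_0)$ is not carried by a set of dimension zero. For Gaussian densities with common covariance and means $h^i$, both this and Assumption C hold if $Q$ is invertible and the differences $h^i-h^j$, $i\ne j$, are distinct. The same is true if $\lambda$ is the Cantor measure and $b^i(y)\propto\exp(h^iy)$. Positive dimension fails for countable alphabets.

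If only $Q$ depends on the parameters and the $\partial_aQ$ are linearly independent, no direction is inert. Indeed, summing (6) over $j$ gives $Q\gamma-\gamma=-c(y)e$. This forces $c=0$ and $\gamma$ constant, and then $\sum_a\theta_a\partial_aQ=0$.

**Theorem 4.4.** *Under Assumptions A, B and C, the following are equivalent.*

(i) *There are $C$ and $\rho$ such that, for all $z\in E$ and $n\ge1$,*
$$|\Pi^n\varphi(z)-\mu(\varphi)|\le C\,\mathrm K(\varphi)\,W_1(z)\,\rho^n.\tag{7}$$
*Here $\varphi$ is any measurable function with $|\varphi(i,y,\xi)|\le k^i(y)W(\xi)$, and $\mathrm K(\varphi)=\max_i\int k^ib^i_\bullet\,d\lambda<\infty$.*

(ii) *For every $z\in E$ there is $n\ge1$ such that $\Pi^n(z,\cdot)$ and $\mu$ are not mutually singular.*

(iii) *The likelihood ratios have positive dimension, and no direction is inert.*

*If the likelihood ratios do not have positive dimension, then $\Pi^n(z,\cdot)$ and $\mu$ are mutually singular for all $z$ and $n$.*

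For $s=1$, (7) allows the same growth of the test function as [LM, Theorem 5.4]. It has no Lipschitz condition, and needs one moment of $\delta$ instead of two. For $m=0$ we have $W_1=1$, so the chain is uniformly ergodic. In that case the proof that (iii) implies (i) does not use Assumption B.

**Corollary 4.5.** *Under these equivalent conditions, the stationary extended chain is $\beta$-mixing at a geometric rate, and the Poisson equation $[I-\Pi]V=\varphi-\mu(\varphi)$ has a solution for every $\varphi$ as in (7). Moreover, the law of $\bar\xi$ is absolutely continuous on $\Xi$.*

**Proof.** For mixing, take the supremum in (7) over $|\varphi|\le1$ and integrate against $\mu$. The series $\sum_n[\Pi^n\varphi-\mu(\varphi)]$ solves the Poisson equation. Finally, the past almost surely contains a word from the set $\mathscr W$ of Proposition 4.8 below. The later maps $\xi\mapsto M(y)\cdot\xi$ are diffeomorphisms onto their images, so they preserve absolute continuity. ∎

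**Remark 4.6.** The condition on ratios in Assumption C cannot be dropped. Take $m=0$ and unit Gaussian densities with means $-1,0,1$. Let
$$A=\begin{pmatrix}4&2&1\\4&5&4\\1&2&4\end{pmatrix},\qquad Q^*=c\,DAB(0)^{-1}D^{-1},$$
where the Perron–Frobenius theorem provides $c>0$ and a positive diagonal $D$ that make $Q$ stochastic. Then $Q$ is positive and invertible. Both $A$ and $B(0)^{-1}B(y)$ preserve the form $x_2^2-4x_1x_3$ up to a factor. So the filter preserves a conic and its complement, and (ii) fails although (iii) holds.

Theorem 4.4 is proved in Appendix C from the next two propositions, which are proved in Appendices A and B. Let $\mathscr M$ be the support in $GL_N(\mathbb A)$ of the image of $\nu$ under $M$. Let $\Gamma$ be the semigroup generated by $\mathscr M$ and the invertible scalars.

**Proposition 4.7.** *If Assumption C holds and no direction is inert, then no nonzero polynomial on $\mathbb A^{N\times N}$ vanishes on $\Gamma$, and $\mathscr V=\Xi$.*

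**Proposition 4.8.** *If Assumption C and condition* (iii) *hold, there are $L$ and a set $\mathscr W$ of words with $\nu^L(\mathscr W)>0$ such that the following is true. Let $\omega^\xi$ be the law of $M_v\cdot\xi$, with $v$ drawn from the normalized restriction of $\nu^L$ to $\mathscr W$. Then $\omega^\xi$ is absolutely continuous, and on each bounded subset of $\Xi$,*
$$\|\omega^\xi-\omega^{\xi'}\|_{\rm TV}\le C\|\xi-\xi'\|^{1/32}.$$

Here $\|\cdot\|_{\rm TV}$ is the total mass of the absolute value of a signed measure.

## Appendix A. Proof of Proposition 4.7

Write $\mathfrak{sl}_N=\mathfrak{sl}_N(\mathbb R)$. The group $GL_N(\mathbb A)$ acts linearly on $\mathbb R^m\times\mathfrak{sl}_N$ by
$$g(\theta,\Phi)=\big(\theta,\ g_0\Phi g_0^{-1}+[(\partial_\theta g)g_0^{-1}]^\circ\big),\qquad g_0=\operatorname{Re}g,\tag{8}$$
where $^\circ$ denotes the traceless part. Scalars act trivially.

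**Lemma A.1.** *A proper real subalgebra $\mathfrak h$ of $\mathfrak{sl}_N(\mathbb A)$ with $\operatorname{Re}\mathfrak h=\mathfrak{sl}_N$ annihilates some $(\theta,\Phi)$ with $\theta\ne0$. A proper ideal of $\mathfrak{sl}_N(\mathbb A)$ has zero real part.*

**Proof.** The kernel of $\operatorname{Re}$ in $\mathfrak h$ is a proper submodule of $\mathfrak{sl}_N^m$. Since the adjoint representation is absolutely irreducible, $\partial_\theta$ vanishes on this kernel for some $\theta\ne0$. So $\operatorname{Re}X\mapsto\partial_\theta X$, for $X\in\mathfrak h$, is a well-defined derivation of $\mathfrak{sl}_N$. It is inner, that is, $\partial_\theta X=[\Phi,\operatorname{Re}X]$. This is the first claim.

An ideal with nonzero real part has real part $\mathfrak{sl}_N$. Taking brackets shows that it contains every $\iota_a\mathfrak{sl}_N$, so it is not proper. ∎

Let $\mathscr J$ be the space of polynomials of degree at most $k$ that vanish on $\Gamma$. Its stabilizer under left translation is a closed subgroup of $GL_N(\mathbb A)$ containing $\Gamma$. Let $\mathfrak h$ be its Lie algebra. We show that $\mathfrak h=\mathbb A^{N\times N}$.

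Consider only those $y$ with $M(y)\in\mathscr M$, which is almost all of them, and fix one, $y_0$. Then $M(y_0)^{-1}M(y)=\exp\Lambda(y)$ with $\Lambda(y)$ diagonal. The operator that $\Lambda(y)$ induces on polynomials of degree at most $k$ has real spectrum, so it is a polynomial in its own exponential. Hence $\Lambda(y)\in\mathfrak h$.

By Assumption C, some linear combination $\Lambda$ of the matrices $\operatorname{Re}\Lambda(y)$ has distinct nonzero differences $\Lambda^i-\Lambda^j$, $i\ne j$. The algebra $\operatorname{Re}\mathfrak h$ contains $\Lambda$. It is therefore spanned by diagonal matrices and some of the matrix units $E_{ij}$, and its invariant subspaces in $\mathbb R^N$ are coordinate subspaces. The positive invertible matrix $\operatorname{Re}M(y_0)^r$ normalizes $\operatorname{Re}\mathfrak h$, so it permutes these subspaces. They are therefore trivial.

For fixed $j$, the $j$th basis vector and its images under those $E_{ij}$ that belong to $\operatorname{Re}\mathfrak h$ span an invariant subspace, because $[E_{li},E_{ij}]=E_{lj}$ for $l\ne j$. So all off-diagonal units occur, and $\operatorname{Re}\mathfrak h\supset\mathfrak{sl}_N$.

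Since $\mathfrak h$ contains the scalars, $\mathfrak h'=\mathfrak h\cap\mathfrak{sl}_N(\mathbb A)$ has real part $\mathfrak{sl}_N$. Suppose that $\mathfrak h'$ is proper, and take $(\theta,\Phi)$ from Lemma A.1. As $M(y)$ normalizes $\mathfrak h'$, the vector $M(y)(\theta,\Phi)=(\theta,\Phi')$ is also annihilated. Then $\Phi'-\Phi$ commutes with $\mathfrak{sl}_N$, so it is zero. With $M_0=Q^*B(y)$, this says that
$$\partial_\theta M(y)=\Phi M_0-M_0\Phi+c(y)M_0\tag{9}$$
for some real $c(y)$.

Multiply (9) by $(Q^*)^{-1}$ on the left and by $B(y)^{-1}$ on the right. The off-diagonal entries show that $\Phi^{i,j}b^i(y)/b^j(y)$ does not depend on $y$. Thus $\Phi=\operatorname{diag}(\gamma)$, and (9) is (6), a contradiction.

The stabilizer is therefore open. Every element of $\mathscr J$ vanishes on an open set, so $\mathscr J=0$. Finally, if $h\in\mathscr I_k$ and $\xi\in\mathscr V$, the polynomial $g\mapsto h(g\xi)$ vanishes on $\Gamma$. Hence $h=0$, and $\mathscr V=\Xi$. ∎

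## Appendix B. Proof of Proposition 4.8

We first show that suitable products $M_v$ do not concentrate near subgroups. We then raise their dimension until it is almost full, and finally deduce continuity in total variation.

Let $G$ be the universal cover of $SL_N(\mathbb A)$, and $d_G$ its dimension. We identify the two groups near the identity. The group $G$ is perfect, hence unimodular. We give it a left-invariant Riemannian metric and a Haar measure $|\cdot|$.

### Step 1. Nonconcentration

Let $\pi$ be the direct sum of the representation (8) and the representations $\wedge^l\operatorname{Ad}(\operatorname{Re}g)$ on $\wedge^l\mathfrak{sl}_N$, $0<l<N^2-1$. It acts on a Euclidean space $V$ and is trivial on scalars. Let $\mathscr L$ consist of all lines in $\mathbb R^m\times\mathfrak{sl}_N$, together with the lines $\wedge^l\mathfrak k$ for subspaces $\mathfrak k\subset\mathfrak{sl}_N$ of dimension $l$.

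The set $\mathscr L$ is compact and invariant, and none of its lines is fixed by $G$. Every proper closed connected subgroup fixes a line of $\mathscr L$. Indeed, its Lie algebra $\mathfrak h$ either satisfies Lemma A.1 or preserves the proper subspace $\operatorname{Re}\mathfrak h$. If the latter is zero, $\mathfrak h$ preserves every subspace of $\mathfrak{sl}_N$.

Call a compactly supported probability measure $\sigma$, on $GL_N(\mathbb A)$ or on $G$, *$\kappa$-spread* if for some $C_0$,
$$\sigma\{g:\operatorname{dist}(g\ell,\ell')\le t\}\le C_0t^\kappa\qquad(\ell,\ell'\in\mathscr L,\ t>0).\tag{10}$$
Up to the value of $C_0$, this property survives left and right translation, and conditioning on a set of positive measure. It passes from $\sigma$ to $\sigma*\sigma'$ with the same $C_0$.

**Lemma B.1.** *There is a set of words of positive measure on which the normalized law of $M_v$ is $\kappa$-spread for some $\kappa>0$.*

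**Proof.** *Light letters.* The set where a finite measure has lower local dimension zero has Hausdorff dimension zero [F, Chapter 10]. Apply this to the product measure obtained from $\nu^{n_0}$ and $\beta$, with $n_0$ given by Definition 4.1. We obtain $\alpha,t_0>0$ and a set $F$ of words with $\nu^{n_0}(F)>0$ such that, for every $t<t_0$, every word in $F$ has a letter $y$ satisfying
$$\nu\{y':|\beta(y')-\beta(y)|\le t\}\le t^\alpha.$$
Call such a letter *$t$-light*. Fix a point $(u_1,\dots,u_{n_0})$ in the support, in $GL_N(\mathbb A)^{n_0}$, of the law of $(M(y_1),\dots,M(y_{n_0}))$ on $F$. Put $U_j=u_j\cdots u_1$ and $U_0=I$.

*Weights.* Decompose $V=\bigoplus_\chi V_\chi$, where $\pi(\exp\Lambda)$ is multiplication by $\exp\chi(\Lambda)$ on $V_\chi$ for real diagonal $\Lambda$. For $\ell=\mathbb Rx\in\mathscr L$, let $\Omega(\ell)$ be the set of $\chi$ such that the component $(\pi(g)x)_\chi$ is not identically zero in $g$.

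If all $\chi\in\Omega(\ell)$ agree at $\Lambda$, then $\Lambda$ acts as a scalar on the span of the orbit of $x$. The elements of $\mathfrak{sl}_N(\mathbb A)$ that act in this way form an ideal, which is proper because $\ell$ is not fixed. By Lemma A.1, $\Lambda$ is scalar. Thus the differences of the weights in $\Omega(\ell)$ determine $\Lambda$ modulo scalars. We call such a set of weights *separating*.

*Choice of words.* Call $g$ *good* for $\ell$ if $(\pi(U_jg)x)_\chi\ne0$ for all $j<n_0$ and all $\chi\in\Omega(\ell)$. After clearing denominators, we see that the matrices which are not good are zeros of a nonzero polynomial. Its degree is at most some $k$ independent of $\ell$.

By Proposition 4.7, we can choose $a_1,\dots,a_J\in\Gamma$ such that no nonzero polynomial of degree at most $k$ vanishes at all the matrices
$$g_1=a_1,\qquad g_{l+1}=a_{l+1}U_{n_0}g_l\quad(l<J).$$
Indeed, each choice can be made to lower the dimension of the space of vanishing polynomials. So for each $\ell$ some $g_l$ is good. Scalars do not affect goodness, so we may take each $a_l$ to be a product of elements of $\mathscr M$.

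Let $\mathscr W_0$ consist of the concatenations $v_1v_1'\cdots v_Jv_J'$, in time order, of the following kind. The matrices of the letters of $v_l$ approximate the factors of $a_l$. The word $v_l'$ belongs to $F$, and the matrices of its letters approximate $u_1,\dots,u_{n_0}$. This set has positive measure for any precision.

By compactness of $\mathscr L$, a fine enough precision gives $c>0$ with the following property. For each $\ell=\mathbb Rx$, $|x|=1$, there are an index $l$ and a separating set $\Omega$ such that
$$|(\pi(P)x)_\chi|\ge c\qquad(\chi\in\Omega)\tag{11}$$
whenever $P$ is the product of all the matrices preceding a letter of $v_l'$ in a word of $\mathscr W_0$.

*The estimate.* Let $\mathscr E=\{v\in\mathscr W_0:\operatorname{dist}(M_v\ell,\ell')\le t\}$. Suppose that two words of $\mathscr E$ differ only at one position of $v_l'$, where they have letters $y$ and $y'$. Put $x'=\pi(P)x$ and $D=M(y)^{-1}M(y')$. All matrices involved stay in compact subsets of $GL_N(\mathbb A)$, so
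$$|\pi(D)x'-\tau x'|\le Ct$$
for some bounded real $\tau$.

The matrix $D$ is diagonal. Hence $\pi(D)$ preserves $V_\chi$, and its only eigenvalue there is $\exp\chi(\Lambda)$, where $\Lambda=\log\operatorname{Re}D$. The Cayley–Hamilton theorem and (11) give
$$|\tau-\exp\chi(\Lambda)|\le Ct^{1/\dim V}\qquad(\chi\in\Omega).$$
Since $\Omega$ is separating, $|\beta(y)-\beta(y')|\le t'$, where $t'=Ct^{1/\dim V}$.

For small $t$, every word of $\mathscr E$ has a $t'$-light letter in $v_l'$. Fix its position and all the other letters. The possible values of this letter then have $\nu$-measure at most $(t')^\alpha$. By Fubini's theorem, $\mathscr E$ has measure at most $n_0(t')^\alpha$. This proves (10) with $\kappa=\alpha/\dim V$. ∎

### Step 2. Growth of dimension

Let $\mathscr N(A,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $A$. We use two published results.

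**Product theorem** [HS, Theorem 2]. *A simply connected perfect Lie group $G$ has a neighborhood $U$ of the identity with the following property. Given $\kappa'>0$, there is $\tau>0$ such that, for all small $\varepsilon$, we have $\mathscr N(AAA,\varepsilon)\ge\varepsilon^{-\tau}\mathscr N(A,\varepsilon)$ whenever $A\subset U$ satisfies:*

(a) *$\mathscr N(A,\varepsilon)\le\varepsilon^{\kappa'-d_G}$;*

(b) *the image $\bar A$ of $A$ in any quotient by a proper closed connected normal subgroup satisfies $\mathscr N(\bar A,t)\ge\varepsilon^\tau t^{-\kappa'}$ for $t\ge\varepsilon$;*

(c) *$A$ is not contained in the $\varepsilon^\tau$-neighborhood of a proper closed connected subgroup.*

**Balog–Szemerédi–Gowers theorem** [T, Theorem 5.4]. *Let $A_1,A_2$ be nonempty open precompact subsets of a unimodular locally compact group. Suppose that $\|1_{A_1}*1_{A_2}\|_2^2\ge K^{-1}(|A_1||A_2|)^{3/2}$ with $K\ge2$. Then there are a point $x$ and a symmetric open set $H$, with $HH$ covered by $K^{C}$ left translates of $H$, such that*
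$$|H|\le K^C(|A_1||A_2|)^{1/2},\qquad|A_1\cap xH|\ge K^{-C}|A_1|.$$
*The constant $C$ is absolute.*

Put $\eta=1/64$. Fix a small neighborhood $U'$ of the identity with $U'^{-1}U'\subset U$. Let $P_\varepsilon\le C\varepsilon^{-d_G}$ be a continuous probability density supported within distance $\varepsilon$ of the identity.

**Lemma B.2.** *Given $\kappa>0$, there is $\gamma>0$ such that the following holds for every $C_0$ and all sufficiently small $\varepsilon$. Let $f_i=\sigma_i*P_\varepsilon$, $i=1,2$, be supported in $U'$, where the $\sigma_i$ are probability measures and $\sigma_1$ satisfies (10). If $R=\max_i\|f_i\|_2\ge\varepsilon^{-\eta/2}$, then $\|f_1*f_2\|_2\le\varepsilon^\gamma R$.*

**Proof.** Suppose not, with $\gamma<\eta/4$. Write $a\lesssim b$ for $a\le\varepsilon^{-C\gamma}b$ with $C$ absolute, and $a\approx b$ for the two-sided relation.

The parts where $f_i\le1$ contribute $O(1)$ to $\|f_1*f_2\|_2$. The rest is covered by $O(\log(1/\varepsilon))$ dyadic levels. So there are open sets $A_i=\{a_i/2<f_i<2a_i\}$ with
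$$a_1a_2\|1_{A_1}*1_{A_2}\|_2\gtrsim R.$$
We have $a_i|A_i|\le2$ and $a_i|A_i|^{1/2}\le2R$. Young's inequality then forces $a_i\approx R^2$ and $|A_i|\approx R^{-2}$, whence $\|1_{A_1}*1_{A_2}\|_2^2\gtrsim R^{-6}$.

The Balog–Szemerédi–Gowers theorem gives $H$ and $A'=A_1\cap xH$ with $|H^8|\lesssim R^{-2}$ and $|A'|\gtrsim R^{-2}$. In particular $\int_{A'}f_1\gtrsim1$. Choose $a\in A'$ and set $A=a^{-1}A'\subset H^2\cap U$.

The $\varepsilon$-ball around any point of $A_1$ has $\sigma_1$-measure $\gtrsim R^2\varepsilon^{d_G}$. Together with the lower bound on $|A'|$, this gives
$$\mathscr N(A,\varepsilon)\approx R^{-2}\varepsilon^{-d_G}\le\varepsilon^{\eta-d_G}.\tag{12}$$
So some $\varepsilon$-ball meets $A'$ in measure $\gtrsim\varepsilon^{d_G}$. Translating, we find $A''\subset H^2$, within distance $2\varepsilon$ of the identity, with $|A''|\gtrsim\varepsilon^{d_G}$. Its left translates by $5\varepsilon$-separated points of $AAA$ are disjoint subsets of $H^8$. Hence
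$$\mathscr N(AAA,\varepsilon)\lesssim\mathscr N(A,\varepsilon).\tag{13}$$

Take $\kappa'=\min(\kappa,\eta/2)$ in the product theorem. A proper closed connected subgroup fixes a line of $\mathscr L$. By (10), the $t$-neighborhood of any of its left cosets has $f_1$-measure $O(t^\kappa)$. Covering $A'$, or $A$, therefore takes $\gtrsim t^{-\kappa}$ such neighborhoods for $t\le1$. If $\gamma$ is small in terms of $\kappa'$ and $\tau$, this gives (b) and (c), and (12) gives (a). Then (13) contradicts the product theorem. ∎

Choose $k$ with $k\gamma>d_G$, and put $n=2^{k+1}$. Let $\sigma_1,\dots,\sigma_n$ be $\kappa$-spread and supported close enough to the identity. Start from the densities $\sigma_j*P_\varepsilon$, whose $L_2$-norms are $O(\varepsilon^{-d_G/2})$, and convolve them in consecutive pairs.

By Lemma B.2 and Young's inequality, each round replaces the largest norm $R$ by at most $\max(\varepsilon^\gamma R,\varepsilon^{-\eta/2})$. After $k$ rounds, two densities of norm at most $\varepsilon^{-\eta/2}$ remain. Their convolution is bounded by $\varepsilon^{-\eta}$. It is the density of a point within $C\varepsilon$ of a sample from $\sigma_1*\dots*\sigma_n$. The latter measure therefore gives mass at most $C\varepsilon^{d_G-\eta}$ to every $\varepsilon$-ball.

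Now condition the law in Lemma B.1 on a small neighborhood of a point $\bar g$ of its support, and take independent samples $g_1,\dots,g_n$. We have
$$g_1\cdots g_n=\Big[\prod_{j=1}^n\bar g^{\,j-1}g_j\bar g^{-j}\Big]\bar g^{\,n}.$$
Divide each factor in brackets by the $N$th root of its determinant. The resulting laws on $G$ are $\kappa$-spread and are supported as close to the identity as we wish, so the preceding bound applies. Finally, multiply by an independent scalar, uniform on a small ball around $1$ in $\mathbb A$.

We obtain a bounded random matrix $g$ such that, for all $g'\in\mathbb A^{N\times N}$ and $\varepsilon>0$,
$$\Pr[\|g-g'\|\le\varepsilon]\le C\varepsilon^{(m+1)N^2-\eta}.\tag{14}$$
Up to an invertible scalar, $g$ equals $M_v$, with $v$ drawn from a set of words of positive measure.

### Step 3. Continuity in total variation

Let $g,g'$ be independent copies of this matrix, and let $\mathscr W$ be the corresponding set of concatenated words. Let $\varpi^\xi$ be the law of $gg'\xi$ in $\mathbb A^N$. Its image under the submersion $x\mapsto x/e^*x$ is $\omega^\xi$, so it suffices to treat $\varpi^\xi$. We keep $\xi$ in a bounded subset of $\Xi$.

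Add to $g$ and $g'$ independent perturbations, uniform on the ball of radius $\varepsilon\le1$, and let $\varpi_\varepsilon^\xi$ be the resulting law. By (14), the perturbed $g$ has density at most $C\varepsilon^{-\eta}$. So does the perturbed $g'\xi$, because some coordinate of $\xi$ has real part at least $1/N$.

Let $\psi$ be measurable with $|\psi|\le1$, and put $\psi_t=\psi(\cdot+t)-\psi$ for $t\in\mathbb A^N$. Let $\phi\ge0$ be a fixed compactly supported Lipschitz function, equal to $1$ on all values of the perturbed matrices. Jensen's inequality in $g$ gives
$$|\varpi_\varepsilon^\xi(\psi_t)|^2\le C\varepsilon^{-3\eta}\iint\Big|\int\phi(g)\psi_t(gx)\psi_t(gx')\,dg\Big|\,dx\,dx',$$
where all integrals are Lebesgue integrals and $x,x'$ range over a fixed ball.

Let $\Delta=x^1x'^2-x^2x'^1$, and let $l$ be the row vector $\Delta^{-1}(x'^2,-x'^1,0,\dots,0)$. Then $lx=1$, $lx'=0$ and $\|l\|\le C|\operatorname{Re}\Delta|^{-2}$. The substitution $g\mapsto g-tl$ moves the increment from $\psi$ to $\phi$ and leaves $gx'$ unchanged. So the inner integral is bounded by
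$$C\min(1,\|t\|\,|\operatorname{Re}\Delta|^{-2})\le C\|t\|^{1/4}|\operatorname{Re}\Delta|^{-1/2}.$$
The last factor is locally integrable. Hence $\varpi_\varepsilon^\xi$ differs from its translate by $t$ by at most $C\varepsilon^{-2\eta}\|t\|^{1/8}$ in total variation.

Convolution with a smooth kernel at scale $\varepsilon^{1/2}$ thus changes $\varpi_\varepsilon^\xi$ by at most $C\varepsilon^{1/32}$. Two laws that can be coupled within distance $C\varepsilon$ differ by at most $C\varepsilon^{1/2}$ after this convolution. Therefore
$$\|\varpi_\varepsilon^\xi-\varpi_{\varepsilon'}^{\xi'}\|_{\rm TV}\le C\varepsilon^{1/32}\qquad\text{if }\varepsilon'\in\{\varepsilon,\varepsilon/2\}\text{ and }\|\xi-\xi'\|\le\varepsilon.$$
Summing over dyadic scales gives $\|\varpi_\varepsilon^\xi-\varpi^\xi\|_{\rm TV}\le C\varepsilon^{1/32}$, so $\varpi^\xi$ is absolutely continuous. Taking $\varepsilon=\|\xi-\xi'\|$ completes the proof. ∎

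## Appendix C. Proof of Theorem 4.4

Clearly (i) implies (ii).

**(iii) implies (i).** By Proposition 4.8, any point in the support of the law of $\bar\xi$ has a neighborhood $O$ on which $\|\omega^\xi-\omega^{\xi'}\|_{\rm TV}\le1$. By Proposition 2.1, for large $l$ the set $\mathscr W'$ of words of length $l$ that map $\{W\le8K\}$ into $O$ has positive measure. Take $n_1=l+L$ so large that $Q_\bullet^{n_1}>0$ and $\bar\Pi^{n_1}W\le W/4+K$. Then
$$\bar\Pi^{n_1}\big((i,\xi),\{1\}\times\cdot\,\big)\ge\min_j(Q_\bullet^{n_1})^{j,1}\,\nu^L(\mathscr W)\int_{\mathscr W'}\omega^{M_v\cdot\xi}\,\nu^l(dv).$$
The right side has a mass $2\alpha>0$ that does not depend on $(i,\xi)$. For two starting points in $\{W\le8K\}$, these measures differ by at most $2\alpha$ in norm. The two chains can therefore be coupled to agree at time $n_1$ with probability at least $\alpha$.

We conclude with the contraction argument of Hairer and Mattingly [HM]. On $S\times\Xi$, put
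$$d(x,x')=1_{x\ne x'}\Big[1+\frac\alpha{4K}\big(W(x)+W(x')\big)\Big].$$
If $W(x)+W(x')\le8K$, the coupling makes the mean distance at time $n_1$ at most $(1-\alpha/2)\,d(x,x')$. Otherwise, the drift inequality makes it at most $\frac{1+\alpha}{1+2\alpha}\,d(x,x')$. So $\bar\Pi^{n_1}$ strictly contracts the Lipschitz seminorm associated with $d$.

Integrating against the invariant law and using (3), we obtain
$$|\bar\Pi^n\bar\varphi-\mu(\bar\varphi)|\le C\rho^nW\qquad\text{whenever }|\bar\varphi|\le W.$$
Given $\varphi$, put $\bar\varphi(i,\xi)=\int\varphi(i,y,\xi)b^i_\bullet(y)\lambda(dy)$. Then $|\bar\varphi|\le\mathrm K(\varphi)W$ and
$$\Pi^n\varphi(i,y,\xi)=\sum_jq_\bullet^{i,j}\,\bar\Pi^{n-1}\bar\varphi(j,M(y)\cdot\xi).$$
This gives (7).

**An inert direction contradicts (ii).** Let $\theta$ be inert, so that (9) holds with $\Phi=\operatorname{diag}(\gamma)$. Put $\Psi(x)=\partial_\theta x-\Phi\operatorname{Re}x$. For almost every $y$,
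$$\Psi(M(y)x)=Q^*B(y)\,[\Psi(x)+c(y)\operatorname{Re}x].$$
Since $Q$ is invertible, the set $\{\xi\in\Xi:\Psi(\xi)\in\mathbb Rp\}$ and its complement are both invariant. This set is closed, nonempty and proper. It contains $\bar\xi$ by Proposition 2.1, and a chain with $\xi_1$ outside it never enters it.

**Singularity in dimension zero.** Suppose that the likelihood ratios do not have positive dimension. Given $z$, the filter $p_n$ is a smooth function of $\beta(Y_1),\dots,\beta(Y_{n-1})$. Its law is therefore carried by a $\sigma$-compact set of Hausdorff dimension zero. It remains to show that the law of $\bar p$ charges no such set. This follows if, for some $\alpha'>0$ and all Borel sets $A\subset\mathscr P$,
$$\mathbf P[\bar p\in A]\le C(\operatorname{diam}A)^{\alpha'}.\tag{15}$$

The vector $\bar p$ is almost surely positive. If it were constant, invertibility of $Q$ would make all ratios $b^i/b^j$ constant, contrary to Assumption C. So its support contains two points. By Proposition 2.1, there are two sets of words of a common length $l$, each of $\nu^l$-measure at least some $c>0$, which map $\mathscr P$ into two sets at distance greater than some $t_0>0$.

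Let $\operatorname{diam}A\le\exp(-an)$, and put $A_j=f_j^{-1}(A)$, with $f_j$ as in the proof of Proposition 2.1. The inverse of $f[y,\cdot]$ has Lipschitz constant at most $C\delta(y)$, with $C\ge1$. Hence
$$\max_{j\le n}\operatorname{diam}A_j\le\exp(-an)\prod_{j=1}^nC\delta(Y_{-j}).$$
By Assumption B and Markov's inequality, if the constant $a$ is large, the right side is at most $t_0$ except with probability at most $C\rho^n$.

Whenever $\operatorname{diam}A_j\le t_0$, the set $A_j$ misses one of the two image sets. Given $Y_{-1},\dots,Y_{-j}$, the set $A_{j+l}$ is then empty with probability at least $c$. Since $\bar p\in A$ requires all the $A_j$ to be nonempty,
$$\mathbf P[\bar p\in A]\le C\rho^n+(1-c)^{\lfloor n/l\rfloor}.$$
This proves (15), and with it the last statement of the theorem. Together with the argument on inert directions, it shows that (ii) implies (iii). ∎
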